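# Limits of Fixed-Point Iteration for the Markovian Traffic Equilibrium for Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Cheng, Yan and Jiang (2026) compute their Markovian traffic equilibrium for ride-hailing by relaxed fixed-point iteration. They prove that total link masses converge on a directed cycle without hypercongestion. We show that this guarantee does not extend to the split between empty and hired vehicles. On a 13-link cycle, with the travel-time, matching and choice functions of their experiments and a sufficiently large flat fare, the equilibrium is unique. Yet for every step-size sequence fixed in advance, the iteration converges to it only from a set of starting points of measure zero, and every momentum variant is unstable there. We then locate the boundary of convergence when choice probabilities are held fixed. On a cycle with the same trip-length distribution at every node, successive averages converge for all monotone matching functions and non-hypercongested travel times if and only if certain cosine sums of that distribution are nonnegative. On general networks with constant travel times, they converge when at most two links have passenger demand and can fail with three.

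**Key words:** Markovian traffic equilibrium, ride-hailing, method of successive averages

## 1. Introduction

Ride-hailing fleets are now large enough to matter in the evaluation of cordon charges and vehicle caps. Such evaluations need both an equilibrium model and a dependable algorithm. Gao et al. (2026) provide a model, the Markovian traffic equilibrium for ride-hailing (MTER), in which forward-looking vehicles congest the roads and compete for passengers. Their algorithm repeatedly freezes travel times and matching probabilities, solves for the resulting stationary distribution of vehicles, and moves part of the way toward it.

They report convergence on the Sioux Falls and Chicago sketch networks and leave a general guarantee open. On a directed cycle without hypercongestion, they prove that the total mass on each link converges. That result does not cover the division of this mass into empty and hired vehicles, which determines revenue and demand served.

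One might expect damping to close the gap, at least when the equilibrium is unique. We show that it does not, and that the difficulty remains when drivers have nothing to decide. Freezing the matching probabilities treats an additional empty vehicle as if it generated orders at the *average* rate. Under competition it generates them at the smaller *marginal* rate. When trips span several links, this discrepancy can point the update away from the equilibrium, and a shorter step in that direction is no remedy.

Section 2 discusses earlier work and lists our results. Section 3 states the model and a sufficient condition for convergence, and Section 4 shows when that condition is exact. Section 5 gives counterexamples and a lower bound for the full model. Section 6 treats general networks, and Section 7 collects open questions.

## 2. Literature Review

*Averaging methods for traffic equilibrium.* Powell and Sheffi (1982) prove convergence of the method of successive averages (MSA) for stochastic traffic assignment, and Baillon and Cominetti (2008) do so for Markovian traffic equilibrium. Bagchi and Boyles (2026) obtain linear convergence with constant steps from the spectrum of the logit mapping. In these models, flows affect costs but not the outcome of an action. Liu et al. (2026) allow flow-dependent transitions and construct a potential when their first-order effect vanishes.

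*Nonlinear Markov chains.* Akian et al. (2007) study iteration of a state-dependent stationary distribution for web rankings. Dong et al. (2026) give contraction and monotonicity conditions for relaxed iteration in measure-dependent Markov systems. Nonconvergence is known for general reinforced and nonlinear chains (Benaïm 1997, Light 2023). With fixed choices, the system studied here is monotone and a simple propagation scheme solves it, so the failure belongs to the algorithm.

*Dynamics in ride-hailing.* Braverman et al. (2019) prove convergence of a fluid model with fixed routing. Li et al. (2026) study best responses in a three-location game. They find a periodic orbit sustained by drivers' indifference and prove convergence once ties are broken. The closest result to ours is the directed-cycle theorem of Gao et al. (2026, Proposition 2).

*Contribution to the literature.* To our knowledge, the following results are new.

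1. A unique MTER can be unreachable from almost every start under every predetermined step-size sequence (Theorem 3). Every smooth monotone matching function that exhibits competition is unstable on some cycle (Proposition 2).
2. On a cycle of $N$ links, no method that combines past residuals with bounded coefficients can guarantee to halve the error within $N-2$ evaluations (Proposition 3).
3. With fixed choices, we give an exact convergence criterion for cycles with a common trip-length distribution (Theorem 2). For general networks with constant travel times, we give a sharp threshold on the number of links with demand (Theorem 4).

The proofs adapt established ideas. The Lyapunov function follows the Popov and diagonal-stability approach (Khalil 2002, Arcak and Sontag 2006). The measure-zero argument follows the pattern of saddle-avoidance results (Lee et al. 2019). The lower bound uses the stagnation of Krylov methods on a cyclic shift (Nachtigal et al. 1992).

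## 3. Model Formulation

We restate the model with logit choices and a common operating cost for empty and hired vehicles, as in the experiments of Gao et al. (2026). A pool of $M$ vehicles circulates on a strongly connected network $(\mathcal N,\mathcal A)$. Link $a$ holds empty mass $x_a$, hired mass $y_a^d$ bound for node $d$, and total mass $u_a=x_a+\sum_d y_a^d$. The feasible set $\mathcal X$ consists of all $\mathbf s=(\mathbf x,\mathbf y)\ge0$ with $\sum_a u_a=M$. Travel times are $t_a=t_a(u_a)$, and flows are $f_a=x_a/t_a$ and $h_a^d=y_a^d/t_a$.

An empty vehicle on link $a=(i,j)$ receives an order with probability $m_a=m_a(f_a)$. The order has destination $d\ne j$ with probability $n_j^d$ and pays $\chi_j^d$. We write $g_a(f)=f\,m_a(f)$ for the flow of orders. The experiments of Gao et al. use

$$t_a(u)=t_a(0)\,(1+u/\bar c_a), \tag{1}$$

$$m_a(f)=\min\{\lambda_a/f,\ 1-e^{-\gamma\lambda_a/f}\},\qquad m_a(0)=1, \tag{2}$$

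where $\lambda_a>0$ is the passenger arrival rate and $\gamma=0.8$. For every $\gamma>0$, these functions satisfy the following assumptions, which we maintain throughout.

**Assumption 1 (Monotone matching).** Links without demand have $m_a\equiv0$. On the set $\mathcal P$ of remaining links, called *pickup links*, $m_a$ is Lipschitz and nonincreasing, $0<m_a(f)<1$ for $f>0$, and $g_a$ is nondecreasing.

**Assumption 2 (No hypercongestion).** Each $t_a$ is positive, nondecreasing and continuously differentiable, with $u\,t_a'(u)/t_a(u)\le\kappa<1$ on $[0,M]$.

For $f>f'$, Assumption 1 gives $0\le g_a(f)-g_a(f')\le(f-f')m_a(f)$. Hence any two flows satisfy

$$g_a(f)-g_a(f')=\mu_a\,(f-f')\quad\text{for some }0\le\mu_a\le\min\{m_a(f),m_a(f')\}. \tag{3}$$

*Vehicle decisions.* Let $G(\{\eta_l\})=\vartheta^{-1}\ln\sum_l e^{\vartheta\eta_l}$, and let $\beta>0$ be the discount rate. The values of an empty and a hired vehicle at node $i$ solve

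$$\sigma_i=G\Big(\Big\{-c_a(t_a)+e^{-\beta t_a}\Big[(1-m_a)\sigma_j+m_a\sum_d n_j^d\,G(\chi_j^d+\tau_j^d,\sigma_j)\Big]\Big\}_{a=(i,j)}\Big), \tag{4}$$

$$\tau_i^d=G\big(\{-c_a(t_a)+e^{-\beta t_a}\tau_j^d\}_{a=(i,j)}\big)\quad(i\ne d),\qquad \tau_d^d=\sigma_d. \tag{5}$$

The associated logit probabilities are $p_a>0$ for empty link choices, $q_a^d>0$ for hired link choices, and $\xi_i^d\in(0,1)$ for order acceptance.

*Flow conservation.* Let $\mathcal A_i^-$ be the links entering node $i$. Every link $a$ leaving $i$ satisfies

$$f_a=p_a\sum_{a'\in\mathcal A_i^-}\Big[f_{a'}-\sum_d g_{a'}n_i^d\xi_i^d+h_{a'}^i\Big], \tag{6}$$

$$h_a^d=q_a^d\sum_{a'\in\mathcal A_i^-}\big[g_{a'}n_i^d\xi_i^d+h_{a'}^d\big]\quad(d\ne i),\qquad h_a^i=0. \tag{7}$$

The mass constraint is

$$\sum_a t_a\Big(f_a+\sum_d h_a^d\Big)=M. \tag{8}$$

The map $F:\mathcal X\to\mathcal X$ evaluates $\mathbf t$ and $\mathbf m$ at the given masses and obtains choice probabilities from (4)–(5). Holding all of these fixed, it solves the linear system (6)–(8) with $g_a=m_af_a$ and converts the flows to masses. An *MTER* is a fixed point of $F$.

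The *loading problem* is the same fixed-point problem with $\mathbf p,\mathbf q>0$ and $\boldsymbol\xi\in(0,1)$ given as constants. It arises in the congestion ablation of Gao et al. (2026, Section 5.2).

### 3.1. Equilibrium Analysis

**Lemma 1.** *Fix the travel times and choice probabilities. For every vector $\mathbf g$, equations (6)–(8) have a unique solution, and its empty flows have the form*

$$\mathbf f=\mathbf f^0-K\mathbf g. \tag{9}$$

*For every $\mathbf m\in[0,1]^{\mathcal A}$, the matrix $I+K\operatorname{diag}(\mathbf m)$ is nonsingular and $(I+K\operatorname{diag}(\mathbf m))^{-1}\mathbf f^0>0$.*

*Proof.* A hired vehicle reaches its destination with probability one, so (7) determines $\mathbf h$ linearly from $\mathbf g$. Summing (7) shows that total drop-offs equal total accepted orders. Thus (6) is the balance equation of an irreducible chain with a source term that sums to zero. Its solutions form a line with a positive direction vector, and (8) selects one point. This gives (9).

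With $g_a=m_af_a$, equations (6)–(7) read $\boldsymbol\phi=P_{\mathbf m}\boldsymbol\phi$. Here $\boldsymbol\phi=(\mathbf f,\mathbf h)$, and $P_{\mathbf m}$ is the column-stochastic transition matrix of one vehicle. All empty states communicate because $\xi_i^d<1$, and every hired state leads to an empty state. The solutions are therefore the multiples of one nonnegative vector that is positive on empty states. Hence (6)–(8) have exactly one solution, which proves the second claim. ∎

The loading problem itself is well behaved. Let $\Pi(\boldsymbol\phi)$ be the right-hand side of (6)–(7) with $g_a=g_a(f_a)$. This map advances every flow by one link and preserves the total flow $\Phi=\|\boldsymbol\phi\|_1$. The next proof is the standard argument for monotone conservative maps (Crandall and Tartar 1980).

**Proposition 1.** *The loading problem has exactly one solution. For each $\Phi>0$, the map $\Pi$ has exactly one nonnegative fixed point of total flow $\Phi$, and this point is nondecreasing in $\Phi$. The iteration $\boldsymbol\phi\leftarrow\frac12(\boldsymbol\phi+\Pi(\boldsymbol\phi))$ converges to it from every nonnegative start of total flow $\Phi$.*

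*Proof.* Both existence claims follow from Brouwer's theorem. By (3),

$$\Pi(\boldsymbol\phi)-\Pi(\boldsymbol\phi')=P_{\boldsymbol\mu}(\boldsymbol\phi-\boldsymbol\phi')\quad\text{for some }\boldsymbol\mu\in[0,1]^{\mathcal A}.$$

So $\Pi$ is nonexpansive in $\ell_1$, and any two fixed points differ by a multiple of a nonnegative vector. This gives uniqueness for each $\Phi$ and monotonicity in $\Phi$. Since $u/t_a(u)$ is strictly increasing, two distinct ordered flow vectors cannot both have total mass $M$.

For a nonexpansive self-map of a bounded convex set $C$ in a normed space, $k$ averaged steps of weight $1/2$ leave a residual of at most $2\operatorname{diam}(C)/\sqrt{\pi k}$ (Cominetti et al. 2014). Compactness and uniqueness then give convergence. ∎

The loading problem can thus be solved by propagation together with bisection on $\Phi$.

On a directed cycle we index nodes and links modulo $N$, with link $a$ ending at node $a$. All links carry the same total flow, so (9) holds with

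$$\mathbf f^0=\rho\mathbf 1,\quad \rho=\frac{M}{\sum_a t_a},\qquad K_{aa}=0,\quad K_{a+j,a}=\sum_{\ell=j}^{N-1}n_a^{a+\ell}\xi_a^{a+\ell}\quad(1\le j<N). \tag{10}$$

Here $K$ does not depend on the travel times.

### 3.2. Equilibrium Computation

Algorithm 1 of Gao et al. (2026) uses the update

$$\mathbf s^{(k+1)}=\mathbf s^{(k)}+\psi_k\big(F(\mathbf s^{(k)})-\mathbf s^{(k)}\big),\qquad \psi_k\in(0,1],\quad k\ge1. \tag{11}$$

Plain fixed-point iteration has $\psi_k=1$, and MSA has $\psi_k=1/(k+1)$. Throughout, step-size sequences are fixed in advance. The momentum variant has parameters $b\in[0,1)$ and $\psi>0$:

$$\boldsymbol\omega^{(k)}=b\,\boldsymbol\omega^{(k-1)}+(1-b)\big(F(\mathbf s^{(k)})-\mathbf s^{(k)}\big),\qquad \mathbf s^{(k+1)}=\mathbf s^{(k)}+\psi\,\boldsymbol\omega^{(k)}. \tag{12}$$

Let $K_{\mathcal P}$ be the principal submatrix of $K$ on the pickup links. The following condition does not involve the matching functions.

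**Theorem 1.** *Consider a loading problem on a directed cycle, or on any network with constant travel times. Suppose that some positive diagonal matrix $W$ satisfies*

$$\boldsymbol\eta^\top W(I+K_{\mathcal P})\boldsymbol\eta\ge0\quad\text{for all }\boldsymbol\eta. \tag{13}$$

*Then there is $\bar\psi>0$ such that (11) converges to the solution from every start, whenever $\sum_k\psi_k=\infty$ and $\psi_k\le\bar\psi$ for all large $k$.*

*Proof.* Stars denote values at the solution.

*Step 1: travel times converge.* Only the cycle needs an argument, which is a damped version of the spread argument of Gao et al. The map $F$ returns total masses $\rho\,t_a(u_a)$, so $\mathbf u>0$ after one iteration. Let $\underline R\le1\le\overline R$ be the smallest and largest of the ratios $u_a/u_a^*$, and let $R=\overline R/\underline R$. Assumption 2 gives $\underline R^\kappa\le t_a/t_a^*\le\overline R^\kappa$. Also $\varsigma:=\rho/\rho^*$ is at least $\varsigma_0:=\sum_a t_a(0)/\sum_a t_a(M)$. After a step of size $\psi$, the new value of $R$ is at most

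$$\frac{(1-\psi)\overline R+\psi\varsigma\overline R^\kappa}{(1-\psi)\underline R+\psi\varsigma\underline R^\kappa}=(1-w)R+wR^\kappa,\qquad w=\frac{\psi\varsigma\underline R^\kappa}{(1-\psi)\underline R+\psi\varsigma\underline R^\kappa}\ge\psi\varsigma_0 .$$

Because $R^\kappa-1\le\kappa(R-1)$, the step multiplies $R-1$ by at most $1-\psi\varsigma_0(1-\kappa)$. Hence $\mathbf u^{(k)}\to\mathbf u^*$.

*Step 2: reduction to the pickup links.* By Lemma 1 and compactness, the empty masses returned by $F$ have a positive lower bound. The weight of the starting point in $\mathbf s^{(k)}$ tends to zero. So $\mathbf f^{(k)}:=(x_a^{(k)}/t_a^*)_{a\in\mathcal P}$ eventually lies in a compact box $B\subset(0,\infty)^{\mathcal P}$ that contains $\mathbf f^*$ and depends only on the instance. On $B$, all matching probabilities are bounded away from $0$ and $1$.

Restrict all vectors to $\mathcal P$, evaluate $\mathbf f^0$ at $\mathbf t^*$, and define

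$$\mathbf v(\mathbf f)=\big(I+K_{\mathcal P}\operatorname{diag}(\mathbf m(\mathbf f))\big)^{-1}\mathbf f^0-\mathbf f.$$

By Step 1 and uniform continuity, $\mathbf f^{(k+1)}=\mathbf f^{(k)}+\psi_k(\mathbf v(\mathbf f^{(k)})+\boldsymbol\epsilon^{(k)})$ with $\boldsymbol\epsilon^{(k)}\to0$.

*Step 3: a Lyapunov function.* For $\mathbf f\in B$, put $\mathbf z=\mathbf f-\mathbf f^*$. Write $g_a(f_a)-g_a(f_a^*)=\mu_az_a$ as in (3), and set $\eta_a=m_av_a+\mu_az_a$. Subtracting $\mathbf f^*+K_{\mathcal P}\mathbf g^*=\mathbf f^0$ from the equation defining $\mathbf v$ gives

$$\mathbf v+\mathbf z=-K_{\mathcal P}\boldsymbol\eta. \tag{14}$$

Equivalently, $(I+K_{\mathcal P}\operatorname{diag}(\mathbf m))\mathbf v=-(I+K_{\mathcal P}\operatorname{diag}(\boldsymbol\mu))\mathbf z$. By Lemma 1 and compactness, $\|\mathbf v\|$ and $\|\mathbf z\|$ are within constant factors of each other.

Equations (13) and (14) imply $\sum_aW_{aa}\,\eta_a(v_a+z_a-\eta_a)\le0$. Each product expands as

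$$\eta_a(v_a+z_a-\eta_a)=m_a(1-m_a)v_a^2+\mu_a(1-\mu_a)z_a^2+\varphi_a(f_a)\,v_a,$$

where

$$\varphi_a(f_a)=\big[m_a(1-\mu_a)+(1-m_a)\mu_a\big]z_a=m_az_a+(1-2m_a)\big(g_a(f_a)-g_a(f_a^*)\big).$$

The second expression shows that $\varphi_a$ is Lipschitz on $B$. The bracket in the first lies between $m_a$ and $1-m_a$. Therefore

$$V(\mathbf f)=\sum_aW_{aa}\int_{f_a^*}^{f_a}\varphi_a(f)\,df$$

has a Lipschitz gradient and is within constant factors of $\|\mathbf z\|^2$ on $B$. Moreover,

$$\nabla V\cdot\mathbf v\le-\sum_aW_{aa}\,m_a(1-m_a)v_a^2\le-C_0V\quad\text{for some }C_0>0.$$

*Step 4: conclusion.* Taylor's and Young's inequalities give constants $\bar\psi,C_1>0$ such that, for large $k$ with $\psi_k\le\bar\psi$,

$$V(\mathbf f^{(k+1)})\le(1-\tfrac12C_0\psi_k)\,V(\mathbf f^{(k)})+C_1\psi_k\|\boldsymbol\epsilon^{(k)}\|^2 .$$

Since $\sum_k\psi_k=\infty$, it follows that $\mathbf f^{(k)}\to\mathbf f^*$. Then $F(\mathbf s^{(k)})\to\mathbf s^*$, and the averaging in (11) gives $\mathbf s^{(k)}\to\mathbf s^*$. ∎

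## 4. Convergence Analysis on a Directed Cycle Network

Suppose that at every node an order becomes a trip of $\ell$ links with the same probability $\alpha_\ell=n_a^{a+\ell}\xi_a^{a+\ell}$. Let $A_j=\sum_{\ell\ge j}\alpha_\ell$, and let $S$ be the shift $(S\mathbf f)_a=f_{a-1}$. Then $K=\sum_jA_jS^j$ is circulant, with eigenvalues

$$D_r=\sum_{j=1}^{N-1}A_je^{2\pi \mathrm{i}jr/N},\qquad r=0,\dots,N-1.$$

**Theorem 2 (Exact Convergence Criterion).** *Fix $N$ and $(\alpha_\ell)$, and consider the loading problems with these trip probabilities. Consider the condition*

$$1+\sum_{j=1}^{N-1}A_j\cos\frac{2\pi jr}{N}\ \ge\ 0\qquad\text{for }r=1,\dots,N-1. \tag{15}$$

*(a) If (15) holds, the conclusion of Theorem 1 holds for every pool size and all matching and travel-time functions satisfying Assumptions 1–2. These functions may differ between links.*

*(b) If (15) fails, there are an instance with identical links of the form (1)–(2), for a suitable $\gamma$, and a number $\bar\psi>0$ with the following property. For every step-size sequence in $(0,1)$ that is eventually at most $\bar\psi$, iteration (11) converges to the solution only from a Lebesgue-null set of starts.*

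*In particular, MSA converges on every such instance from every start if and only if (15) holds.*

Part (b) rests on a linearization. The map $F$ depends on the state only through $(\mathbf x,\mathbf u)$, so (11) is an iteration on

$$\Omega=\Big\{(\mathbf x,\mathbf u):0\le\mathbf x\le\mathbf u,\ \sum_au_a=M\Big\}.$$

Null subsets of $\Omega$ have null preimages in $\mathcal X$. On a cycle the new total masses depend only on $\mathbf u$, so the Jacobian $F'$ is block triangular. Differentiate $(I+K\operatorname{diag}(\mathbf m))\tilde{\mathbf f}=\rho\mathbf 1$ at the solution and use $f_am_a'=g_a'-m_a$. In flow coordinates, the $\mathbf x$-block is

$$(I+K\operatorname{diag}(\mathbf m))^{-1}K\operatorname{diag}(\mathbf m-\mathbf g'). \tag{16}$$

With identical links of the form (1), the solution is the same on every link. The $\mathbf u$-block is then $\kappa^*I$, where $\kappa^*=u^*t'(u^*)/t(u^*)\in(0,1)$. The eigenvalues of (16) are

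$$\nu_r=\frac{(m-g')D_r}{1+mD_r}=1-\frac{1+g'D_r}{1+mD_r}. \tag{17}$$

Consequently,

$$\operatorname{Re}\nu_r>1\iff 1+(m+g')\operatorname{Re}D_r+mg'|D_r|^2<0. \tag{18}$$

Such an eigenvalue has $|1-\psi+\psi\nu_r|>1$ for every $\psi>0$. Two lemmas, proved in Appendix A, turn this into a global statement. Call a step size $\psi$ *regular* if the step map $(1-\psi)\,\mathrm{id}+\psi F$ is continuously differentiable, with nonzero Jacobian determinant, on an open set of full measure.

**Lemma 2.** *Let $F$ be a continuous self-map of a compact convex set, continuously differentiable near an interior fixed point. Suppose that $F'$ has an eigenvalue with real part greater than one at that point. Then there is $\bar\psi>0$ such that, for every sequence of regular step sizes that is eventually at most $\bar\psi$, the starts from which (11) converges to the fixed point form a null set. If every eigenvalue with real part at most one has modulus less than one, then one may take $\bar\psi=1$.*

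**Lemma 3.** *Consider a loading problem with matching functions (2). Every $\psi\in(0,1)$ is regular on a cycle with identical travel-time functions (1). The same holds on any network with constant travel times, where the state is $(x_a)_{a\in\mathcal P}$.*

*Proof of Theorem 2.* (a) The symmetric part of $I+K$ has eigenvalues $1+\operatorname{Re}D_r\ge0$. Its principal submatrices are positive semidefinite, so (13) holds with $W=I$.

(b) Choose $r$ and $m\in(0,1)$ with $1+m\operatorname{Re}D_r<0$. Choose $\gamma$ with $1-e^{-\gamma m}>m$, and set

$$\lambda=m,\qquad \rho=1+mD_0,\qquad M=N\rho,\qquad t(u)=\tfrac12(1+u/\rho). \tag{19}$$

The solution has $u_a=\rho$ and $t_a=f_a=1$, so it is interior to $\Omega$. Near it the matching probability is $\lambda/f$, and hence $g'=0$. By (18), $\operatorname{Re}\nu_r>1$. Lemmas 2 and 3 complete the proof. ∎

**Corollary 1.** *Condition (15) holds if $\alpha_1\ge\alpha_2\ge\cdots$, which includes one-link trips. It also holds if $N\le4$. It fails for two-link trips with $N=7$ and $\alpha_2\ge0.9$, and for three-link trips with $N=5$ and $\alpha_3\ge0.8$.*

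*Proof.* In the first case, put $\alpha_N=0$ and $w_\ell=\alpha_\ell-\alpha_{\ell+1}\ge0$. Then $A_j=\sum_\ell w_\ell(\ell+1-j)_+$. Fejér's identity

$$\ell+1+2\sum_{j=1}^{\ell}(\ell+1-j)\cos j\theta=\Big|\sum_{j=0}^{\ell}e^{\mathrm{i}j\theta}\Big|^2$$

gives $\operatorname{Re}D_r\ge-\sum_\ell w_\ell(\ell+1)/2\ge-\sum_\ell w_\ell\,\ell=-A_1>-1$.

For $N\le4$, every partial sum $\sum_{j=1}^{\ell}\cos(2\pi jr/N)$ is at least $-1$, and $\operatorname{Re}D_r$ combines these sums with weights $\alpha_\ell$. The failures follow from $\cos\frac{4\pi}7+\cos\frac{8\pi}7<-1.12$ and $\cos\frac{2\pi}5+2\cos\frac{4\pi}5<-1.3$. ∎

*The role of occupancy.* On any cycle, (16) can have an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge1$ only if hired vehicles make up at least half the flow on some link. Indeed, an eigenvector satisfies $\nu\mathbf e=K\operatorname{diag}((1-\nu)\mathbf m-\mathbf g')\mathbf e$. Since $0\le g_a'\le m_a$, this implies $|\mathbf e|\le K\operatorname{diag}(\mathbf m)|\mathbf e|$ entrywise. On a link maximizing $|e_a|/f_a$, the hired flow $(K\operatorname{diag}(\mathbf m)\mathbf f)_a$ is then at least $f_a$.

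## 5. Counterexamples with Endogenous Order Acceptance

We return to the full model, in which acceptance probabilities come from (4)–(5). A *uniform instance* is a cycle of $N$ identical pickup links with travel times (1), on which every passenger rides $L<N$ links for a fare $\chi>0$. Let $\rho=(M/N)/t(M/N)$, and let $f^*$ be the unique solution of $f+Lg(f)=\rho$.

**Lemma 4.** *Consider a uniform instance whose matching function is continuously differentiable near $f^*$. If $\vartheta\chi$ is sufficiently large, the MTER is unique and is the same on every link. As $\vartheta\chi\to\infty$, its empty flow tends to $f^*$, and its Jacobian tends to the Jacobian of Section 4 with $K=S+\dots+S^L$. For each $\vartheta\chi$, the acceptance probabilities are analytic in $(\mathbf t,\mathbf m)$.*

The proof is in Appendix B. When all trips are alike, a rejected order can at best be replaced by an identical one later, so acceptance is better by a uniform margin.

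### 5.1. Failure for every step-size sequence

**Theorem 3.** *Consider a uniform instance with $N=13$ and $L=10$. Let the pool size, discount rate, operating cost and coefficients of (1) be arbitrary. Use the matching function (2) with any $\gamma\in(0,1]$ and $\lambda=\rho\ln2/(6\gamma)$. If $\vartheta\chi$ is sufficiently large, then:*

*(a) There is exactly one MTER.*

*(b) For every step-size sequence in $(0,1]$ fixed in advance, iteration (11) converges to the MTER only from a Lebesgue-null set of starts.*

*(c) For every $b\in[0,1)$ and $\psi>0$, the linearization of (12) at the MTER has an eigenvalue of modulus greater than one.*

*Proof.* Part (a) is Lemma 4. For $\gamma\le1$, the minimum in (2) is always attained by the exponential term. Thus $F$ is analytic in the interior of $\Omega$, and

$$f^*=\rho/6,\qquad m=\tfrac12,\qquad g'=\tfrac12(1-\ln2).$$

We first locate the limiting eigenvalues. We have $D_0=10$ and $\nu_0=\frac56\ln2\in(0,1)$. For $r\ne0$, put $\theta=2\pi r/13$ and $C=\cos\theta$. The thirteenth roots of unity sum to zero, so

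$$D_r=-(1+e^{-\mathrm{i}\theta}+e^{-2\mathrm{i}\theta})=-e^{-\mathrm{i}\theta}(1+2C).$$

This number is not real, and by (17) neither is $\nu_r$.

For $r\in\{1,12\}$, we have $0.885<C<0.886$. Also $m+g'>0.653$ and $mg'<0.077$. The expression in (18) therefore satisfies

$$1-(m+g')\,C(1+2C)+mg'(1+2C)^2<1-0.653\cdot2.451+0.077\cdot7.684<0.$$

Hence $\operatorname{Re}\nu_r>1$. Numerically, $\nu_r\approx1.03\pm0.96\,\mathrm{i}$.

For the other nonzero $r$, we have $-1\le C\le0.6$. The inequality $|\nu_r|<1$ is equivalent to $|2+D_r|^2>(\ln2)^2|D_r|^2$. Since $(\ln2)^2<\frac12$, it follows from

$$|2+D_r|^2-\tfrac12|D_r|^2=4.5-2C-6C^2>0.$$

The last inequality holds because the quadratic is concave and positive at $C=-1$ and $C=0.6$.

The remaining eigenvalues equal $\kappa^*\in(0,1)$. So two eigenvalues have real part greater than one, all others lie in the open unit disc, and none lies in $(-\infty,0]$. By Lemma 4, these properties hold at the MTER when $\vartheta\chi$ is large.

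For each $\psi\in(0,1]$, the Jacobian determinant of the step map at the MTER is $\prod_\nu(1-\psi+\psi\nu)\ne0$. This determinant is analytic, so it vanishes only on a null set. Every step size is therefore regular, and Lemma 2 with $\bar\psi=1$ gives (b).

For (c), an eigenvalue $\nu$ of $F'$ contributes to the linearization of (12) the two roots of

$$\zeta^2-\big[1+b+\psi(1-b)(\nu-1)\big]\zeta+b=0.$$

If both had modulus at most one, then $|\zeta_1|+|\zeta_2|\le1+|\zeta_1\zeta_2|=1+b$. But $\operatorname{Re}(\zeta_1+\zeta_2)>1+b$ when $\operatorname{Re}\nu>1$. ∎

When $\sum_k\psi_k=\infty$, any limit of (11) is a fixed point. From almost every start, the iterates then have no limit at all. This covers plain iteration, MSA, and MSA with a step-size floor. The theorem admits the values $\gamma=0.8$, $\beta=0.1$ and $\vartheta=10$ used by Gao et al., provided the fare is large enough.

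*Interpretation.* A vehicle that is empty on link $a$ is next empty on link $a+1$ if unmatched, and on link $a+11\equiv a-2$ if matched. With $m=1/2$, the average vehicle drifts backward around the cycle. An additional vehicle creates only $g'\approx0.15$ additional matches, so a surplus of vehicles drifts forward. The map $F$ corrects imbalances according to the first drift, whereas the equilibrium equations respond according to the second.

The effect is not tied to the functional form (2).

**Proposition 2.** *Let a matching function satisfy Assumption 1 and be continuously differentiable near some $f^*>0$ with $m'(f^*)<0$. Then some uniform instance with this matching function has a unique MTER at which $F'$ has an eigenvalue with real part greater than one. The conclusion of Theorem 3(c) holds for that instance.*

The proof is in Appendix B.

### 5.2. A lower bound for accelerated methods

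A *residual method* forms its iterates as

$$\mathbf s^{(k+1)}=\mathbf s^{(1)}+\sum_{j=1}^k\psi_{kj}\big(F(\mathbf s^{(j)})-\mathbf s^{(j)}\big).$$

The real coefficients may be negative and may be chosen adaptively, even with knowledge of the equilibrium. Line searches, momentum and Anderson acceleration (Anderson 1965) all have this form.

**Proposition 3.** *For every $N\ge3$, there is a uniform instance with $N$ links, matching function (2) for a suitable $\gamma$, and a unique MTER with the following property. For every bound $\Lambda$, there are starts arbitrarily close to the MTER from which every residual method with $|\psi_{kj}|\le\Lambda$ satisfies*

$$\|\mathbf x^{(k)}-\mathbf x^*\|_2>\tfrac12\|\mathbf x^{(1)}-\mathbf x^*\|_2\qquad\text{for all }k\le N-1.$$

The proof is in Appendix B. In this instance the linearized residual is nearly the error shifted by one link, although each evaluation of $F$ solves the balance equations of the whole network.

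## 6. Extension: General Networks

On general networks with constant travel times, the number of pickup links gives a second sharp threshold.

**Theorem 4.** *Consider loading problems with constant travel times.*

*(a) If there are at most two pickup links, the conclusion of Theorem 1 holds on every strongly connected network.*

*(b) There is a four-node network with three pickup links and matching functions (2) on which the nonconvergence in Theorem 2(b) occurs.*

*Proof.* (a) By Lemma 1, $\det(I+K_{\mathcal P}\operatorname{diag}(\mathbf m))$ never vanishes on $[0,1]^{\mathcal P}$, and it equals one at the origin. Its values at the vertices are the principal minors of $Q=I+K_{\mathcal P}$, so these minors are positive. This settles the case of one pickup link.

With two, condition (13) for $W=\operatorname{diag}(1,w)$ reads $4wQ_{11}Q_{22}\ge(Q_{12}+wQ_{21})^2$. If $Q_{12}Q_{21}\ne0$, it holds with $w=|Q_{12}/Q_{21}|$. Otherwise it holds for sufficiently large or sufficiently small $w$.

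(b) Take pickup links $1=(0,1)$, $2=(1,2)$ and $3=(2,3)$, together with a slow link and a fast link from node 3 to node 0. Orders at node 1 go to node 3 or node 0 with equal probability. Orders at node 2 go to node 0, and orders at node 3 go to node 1.

Consider first a limiting case. Every order is accepted, empty vehicles take the slow link, and hired vehicles take the fast link. The slow link has travel time one, and all others have travel time zero. Then the slow link carries flow $M$, and

$$f_1=M+\tfrac12g_1+g_2,\qquad f_2=f_1-g_1+g_3,\qquad f_3=f_2-g_2 .$$

Thus

$$I+K_{\mathcal P}=\begin{pmatrix}1/2&-1&0\\ 1/2&0&-1\\ 1/2&0&0\end{pmatrix}.$$

Its characteristic polynomial $\zeta^3-\frac12\zeta^2+\frac12\zeta-\frac12$ is negative at $\zeta=\frac12$. One real eigenvalue therefore exceeds the trace, so another eigenvalue has negative real part.

For given $\mathbf g$, the system (6)–(8) remains uniquely solvable in this limit, so $K_{\mathcal P}$ is continuous there. We can therefore choose positive travel times, choice probabilities as required in a loading problem, and $m\in(0,1)$ such that $I+mK_{\mathcal P}$ still has an eigenvalue with negative real part.

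On $\mathcal P$, let $\mathbf f^*=(I+mK_{\mathcal P})^{-1}\mathbf f^0>0$ and $\lambda_a=mf_a^*$. Choose $\gamma$ with $1-e^{-\gamma m}>m$. Then $\mathbf f^*$ solves the loading problem and $\mathbf g'=0$ there. As in (16), $I-F'$ is similar to $(I+mK_{\mathcal P})^{-1}$, so $F'$ has an eigenvalue with real part greater than one. Lemmas 2 and 3 complete the proof. ∎

## 7. Conclusions and Future Directions

The directed-cycle guarantee of Gao et al. (2026) cannot be extended from total masses to the full equilibrium, even under uniqueness and arbitrary predetermined damping. With fixed choices and a common trip-length distribution, condition (15) marks exactly when MSA is guaranteed to converge. Since loading problems can always be solved by propagation, the failure comes from freezing the matching probabilities.

Our results do not conflict with the reported experiments, and they have limits. The example in Theorem 3 has occupancy near $5/6$, and we have not computed its threshold on $\vartheta\chi$. The theorem concerns convergence, so it does not exclude an iterate passing a fixed stopping tolerance by chance. Our positive results all hold choice probabilities fixed.

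Two questions remain. One is whether Theorem 1 extends to congested networks other than cycles. The other is when the full equilibrium can be computed by alternating choice updates with exact nonlinear loading.

## Appendix A: Proofs in Section 4

*Proof of Lemma 2.* Let $F'$ denote the Jacobian at the fixed point. Split the space into invariant subspaces $E_+\oplus E_-$, where $E_+$ belongs to the eigenvalues with real part greater than one. For some $c>0$, there are inner products on these subspaces with

$$\langle\mathbf e,(F'-I)\mathbf e\rangle\ge3c\|\mathbf e\|^2\ \text{ on }E_+,\qquad \langle\mathbf e,(F'-I)\mathbf e\rangle\le\tfrac c2\|\mathbf e\|^2\ \text{ on }E_-.$$

Let $T_\psi=I+\psi(F'-I)$. There is then $\bar\psi>0$ such that, for $\psi\le\bar\psi$,

$$\|T_\psi\mathbf e\|\ge(1+3c\psi)\|\mathbf e\|\ \text{ on }E_+,\qquad \|T_\psi\mathbf e\|\le(1+c\psi)\|\mathbf e\|\ \text{ on }E_-.$$

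The first inequality holds for all $\psi>0$. If the eigenvalues on $E_-$ lie in the open unit disc, choose instead a norm on $E_-$ in which $\|F'\|\le1$. The second inequality then holds for all $\psi\le1$.

Use the norm $\|\mathbf e\|=\|\mathbf e_+\|+\|\mathbf e_-\|$. Let $U$ be a ball around the fixed point on which $F$ minus its linearization is $(c/2)$-Lipschitz. Suppose two points of $U$ have a difference $\mathbf e$ with $\|\mathbf e_+\|>\|\mathbf e_-\|$. After a step $\psi\le\bar\psi$, their difference $\mathbf e'$ satisfies

$$\|\mathbf e'_+\|-\|\mathbf e'_-\|\ge(1+3c\psi)\|\mathbf e_+\|-(1+c\psi)\|\mathbf e_-\|-\tfrac{c\psi}2\|\mathbf e\|\ge\|\mathbf e_+\|-\|\mathbf e_-\|.$$

Their orbits therefore cannot both remain in $U$ and converge to the fixed point.

Take $j$ so large that $\psi_k\le\bar\psi$ for $k\ge j$. Let $Z_j$ be the Borel set of states at iteration $j$ whose subsequent orbits remain in $U$ and converge to the fixed point. It meets each line parallel to a fixed nonzero vector of $E_+$ at most once. By Fubini's theorem it is null.

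A regular step map is a local diffeomorphism outside a null set, so its preimages of null sets are null. Every convergent start lies in the preimage of some $Z_j$ under finitely many step maps. A countable union of these preimages is null. ∎

*Proof of Lemma 3.* The function $z\mapsto1-e^{-\gamma z}-z$ is strictly concave and vanishes at zero. The two branches of (2) therefore cross at no more than one positive flow, and the states at which some link switches branch form a closed null set.

Fix a branch for each pickup link and drop the upper bounds on $\mathbf x$. By Lemma 1, the resulting step map is analytic on a connected open set. This set is given by $f_a>\lambda_a$ on links using the first branch, $f_a>0$ on links using the second, and, on the cycle, $\mathbf u$ in the interior of its simplex.

Let all $f_a\to\infty$, keeping $\mathbf u$ uniform in the case of the cycle. Then every $m_a'\to0$, so the $\mathbf x$-block of the Jacobian of the step map tends to $(1-\psi)I$. On the cycle the Jacobian is block triangular, and its $\mathbf u$-block is $(1-\psi+\psi\kappa^*)I$. The determinant is thus an analytic function that is not identically zero, so its zero set is null. There are finitely many choices of branches. ∎

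## Appendix B: Proofs in Section 5

*Proof of Lemma 4.* On a cycle, every vehicle incurs the same sequence of operating costs regardless of its decisions. Subtracting the value of driving forever without orders from $\boldsymbol\sigma$ and $\boldsymbol\tau$ removes these costs and leaves the acceptance probabilities unchanged. After rescaling money, we may set $\chi=1$ and let $\vartheta\to\infty$.

Write $\delta_a=e^{-\beta t_a}\le\bar\delta:=e^{-\beta t(0)}<1$ and $B_a=\delta_{a+1}\cdots\delta_{a+L}$. Let $\Psi(\Delta)=\vartheta^{-1}\ln(1+e^{\vartheta\Delta})$. Equations (4)–(5) become

$$\sigma_{a-1}=\delta_a\big[\sigma_a+m_a\Psi(\Delta_a)\big],\qquad \Delta_a=1+B_a\sigma_{a+L}-\sigma_a, \tag{20}$$

and the acceptance probability at node $a$ is $\xi_a=\Psi'(\Delta_a)$.

*A uniform acceptance margin.* By (20), $\sigma_{a+L}\ge\delta_{a+L+1}\sigma_{a+L+1}$. Using also $m_{a+1}\le1$ and $\Psi(\Delta)-\Delta=\Psi(-\Delta)$, we get

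$$1-\Delta_a=\sigma_a-B_a\sigma_{a+L}\le\delta_{a+1}\big[1-\Delta_{a+1}+\Psi(\Delta_{a+1})\big]\le\bar\delta\big[1+\Psi(-\Delta_{a+1})\big].$$

Hence $\underline\Delta=\min_a\Delta_a$ satisfies

$$1-\underline\Delta\le\bar\delta\big[1+\max\{0,-\underline\Delta\}+\vartheta^{-1}\ln2\big].$$

Once $\vartheta^{-1}\ln2\le(1-\bar\delta)/2$, this excludes $\underline\Delta<0$ and then gives $\underline\Delta\ge(1-\bar\delta)/2$. The bound holds for all feasible $\mathbf t$ and all $\mathbf m\in[0,1]^N$.

*Derivatives.* The right-hand side of the first equation in (20) is analytic. Its Jacobian in $\boldsymbol\sigma$ is nonnegative, with row sums at most $\bar\delta$. By the implicit function theorem, $\boldsymbol\sigma$ and $\boldsymbol\xi$ are analytic in $(\mathbf t,\mathbf m)$.

For $\vartheta\ge1$ we have $0\le\sigma_a\le2/(1-\bar\delta)$. Implicit differentiation therefore bounds the first derivatives of $\Delta_a$ uniformly in $\vartheta$. Since $1-\Psi'(\Delta)\le e^{-\vartheta\Delta}$ and $\Psi''(\Delta)\le\vartheta e^{-\vartheta\Delta}$, both $1-\xi_a$ and its first derivatives tend to zero uniformly.

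*Uniqueness.* At an MTER, $u_a/t(u_a)$ is the same on all links, so $u_a=M/N$. With $K=S+\dots+S^L$, the remaining condition is

$$\mathbf f+K\mathbf g(\mathbf f)=\rho\mathbf 1+K\boldsymbol\epsilon(\mathbf f),\qquad \epsilon_a(\mathbf f)=(1-\xi_a)\,g(f_a),\qquad \mathbf f\in[0,\rho]^N. \tag{21}$$

Both $\boldsymbol\epsilon$ and its Lipschitz constant tend to zero. By symmetry and the intermediate value theorem, (21) has a solution $f^\vartheta\mathbf 1$, and $f^\vartheta\to f^*$. By (3), any other solution satisfies

$$(I+K\operatorname{diag}(\boldsymbol\mu))(\mathbf f-f^\vartheta\mathbf 1)=K\big(\boldsymbol\epsilon(\mathbf f)-\boldsymbol\epsilon(f^\vartheta\mathbf 1)\big),$$

where $0\le\mu_a\le m(f^*/2)<1$ for large $\vartheta$. Lemma 1, applied with the constant acceptance probability $m(f^*/2)$, shows that the matrix on the left has a uniformly bounded inverse. Hence $\mathbf f=f^\vartheta\mathbf 1$ for large $\vartheta$. The hired flows are determined by $\mathbf f$.

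*The Jacobian.* The map $F$ returns empty flows $(I+K\operatorname{diag}(\xi_am_a))^{-1}\mathbf 1\,M/\sum_at_a$. Near the limiting equilibrium, all $m_a$ are bounded away from one, so this inverse is uniformly bounded. There, $F$ and its first derivatives converge uniformly to those of the map with $\boldsymbol\xi\equiv1$. ∎

*Proof of Proposition 2.* At $f^*$ we have $0\le g'<m$. The complex numbers $D$ with $1+(m+g')\operatorname{Re}D+mg'|D|^2<0$ form an open set. This set contains the real numbers just below $-1/m$, so it contains a nonreal number $D$. Define

$$\omega=\frac{D(1+\bar D)}{\bar D(1+D)},\qquad \zeta=\frac D{\bar D}.$$

Then $|\omega|=|\zeta|=1$, $\omega\ne1$, and $D=(\omega-\zeta)/(1-\omega)$.

For a large prime $N$, choose an $N$th root of unity $\omega_N\ne1$ close to $\omega$. As $L$ runs over $1,\dots,N-1$, the power $\omega_N^{L+1}$ runs over all $N$th roots of unity other than $\omega_N$. Choose $L$ so that this power is close to $\zeta$. The eigenvalue $(\omega_N-\omega_N^{L+1})/(1-\omega_N)$ of $S+\dots+S^L$ is then close to $D$, so it satisfies (18).

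Set $\rho=f^*+Lg(f^*)$, $M=N\rho$ and $t(u)=\frac12(1+u/\rho)$, and apply Lemma 4. The proof of Theorem 3(c) uses only an eigenvalue with real part greater than one. ∎

*Proof of Proposition 3.* Take $L=N-2$ and the data (19), with $D_0=L$, $1-e^{-\gamma m}>m$, and $m<1$ to be chosen. If $\mathbf u^{(1)}=\mathbf u^*$, no residual changes $\mathbf u$. Let $J$ be the $\mathbf x$-block of $I-F'$ at the MTER. By symmetry $J$ is circulant, so it preserves the subspace $H$ of vectors with zero sum.

By Lemma 4 and (16), $J\to(I+mK)^{-1}$ as $\vartheta\chi\to\infty$. On $H$ we have $K=-I-S^{-1}$, so the restriction of this limit to $H$ tends to $-S$ as $m\to1$.

Let $\mathbf e\in H$ be the unit vector of link $0$ minus $\mathbf 1/N$, so that $\|\mathbf e\|_2<1$. Let $P$ be any real polynomial of degree at most $N-2$ with $P(0)=1$. Coordinates $0$ and $N-1$ of $P(-S)\mathbf e$ differ by exactly one. Hence $\|P(-S)\mathbf e\|_2\ge1/\sqrt2$.

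The vectors $S\mathbf e,\dots,S^{N-2}\mathbf e$ are linearly independent. The distance from $\mathbf e$ to the span of $J\mathbf e,\dots,J^{N-2}\mathbf e$ is therefore continuous in $J|_H$ at $-S$. Taking $m$ close to one and then $\vartheta\chi$ large, we obtain a unique MTER and

$$\|P(J)\mathbf e\|_2\ge\tfrac23\|\mathbf e\|_2\quad\text{for all such }P.$$

Start at $\mathbf x^{(1)}=\mathbf x^*+\varepsilon\mathbf e$ and $\mathbf u^{(1)}=\mathbf u^*$. By induction on $k\le N-1$,

$$\mathbf x^{(k)}-\mathbf x^*=\varepsilon P_k(J)\mathbf e+o(\varepsilon),$$

where $P_k(0)=1$ and $\deg P_k\le k-1$. The remainder is uniform over all coefficients bounded by $\Lambda$, however they are chosen. Every sufficiently small $\varepsilon>0$ gives the claim. ∎
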